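\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{The Four-message Threshold in Entanglement-assisted\\ One-shot Zero-error Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the power of entanglement in one-shot zero-error communication over a classical channel depends on the number of messages to be sent. For up to three messages, entanglement never helps. We show that for four messages, i.e., two bits, it is undecidable whether finite-dimensional entanglement helps, even among channels whose unassisted capacity is exactly three messages. The proof uses Kochen-Specker basis sets with only four bases, which we construct in dimension $8n^3$ for every $n\geq 2$. For $n\geq 3$ these sets are rigid enough that any synchronous nonlocal game can be written into them. The same construction gives a channel through which four messages can be sent with a suitable entangled state, but not with any maximally entangled state. Finally, we prove a noise-robust version of the reduction for nonlocal games. It shows that the quantum value of independent set games with four questions cannot be computed to within some fixed additive constant. Man\v{c}inska, Spaas and Spirig had shown that value one cannot be distinguished from value bounded away from one for an unspecified number of questions, and asked for a specific number. Four is the least possible.
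\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The Kochen-Specker (KS) theorem \cite{KS67} has a direct use in communication. Cubitt \emph{et al.}~\cite{CLMW10} call a family of $q$ orthonormal bases a \emph{KS basis set} if every choice of one vector from each basis contains an orthogonal pair. From such a family they build a classical channel that can carry one of $q$ messages without error if the parties share entanglement, and cannot do so otherwise. Their example has $q=6$ and comes from the $24$ rays of Peres \cite{Peres91}. Yadavalli and Kunjwal \cite{YK22} traced the advantage to preparation contextuality. They also stressed that the bases must be disjoint, showed that not every KS set can be arranged in this way, and asked whether the input alphabet or the dimension can be reduced.

Here we look at the remaining parameter of a KS basis set, the number $q$ of bases, which is the number of messages. \emph{How many messages does it take for entanglement to help, and how many more for the problem to become as hard as it is in general?} One might expect the two numbers to be far apart. The smallest $q$ that we have found in the literature is five, from Mermin's pentagram \cite{Mermin90,KP95}.\footnote{We count only the bases from which a vector must be chosen, as in Refs.~\cite{CLMW10,Cabello25}. The seven contexts of Ref.~\cite{LBPC14} refer to a stricter convention, in which the contexts also account for the orthogonality relations used.} Parity proofs of that kind, with each observable in two contexts, require a nonplanar arrangement of contexts \cite{Arkhipov12} and so cannot reach four. On the other side, the known reductions from nonlocal games use one message for each question of the game \cite{MRV16,MSS25,Man26}. Combined with Refs.~\cite{JNVWY20,NZ23}, they give undecidability for independent set games with a constant but unspecified number of questions \cite{MSS25}. They also give a channel for which maximally entangled states are suboptimal at ten messages \cite{Man26}.

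We find that both numbers are equal to four. With shared states finite-dimensional throughout, our results are these:
\begin{itemize}
\item Entanglement gives no zero-error advantage for up to three messages. There are KS basis sets with four bases, the smallest of ours lying in $\mathbb{R}^{64}$ (Proposition~\ref{prop:three} and Theorem~\ref{thm:four}).

\item Any synchronous game, with any number of questions, can be turned into a channel of unassisted capacity three that carries four messages with entanglement if and only if the game has a perfect strategy (Theorem~\ref{thm:host}). Hence it is undecidable whether a given channel can carry two bits (Corollary~\ref{cor:undec}). Maximally entangled states can also be suboptimal already at four messages (Corollary~\ref{cor:me}).

\item At the level of nonlocal games, the reduction preserves a gap that depends on the original number of questions but not on the number of answers (Theorem~\ref{thm:gap}). So the gapped problem for independent set games is undecidable with four questions, and decidable with three (Corollary~\ref{cor:gap}). This settles the part of the first open question of Ref.~\cite{MSS25} that concerns the number of questions. Our gap is not explicit.
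\end{itemize}
These results are a counterpart, for questions, of Harris's theorem that three \emph{answers} suffice to encode any synchronous game \cite{Harris24}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:four} constructs the four bases and states their rigidity. Section~\ref{sec:host} contains the reduction and its consequences for channels, and Section~\ref{sec:games} its noise-robust form. We list open problems in Section~\ref{sec:disc}. The two longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Classical channels and zero-error codes}

Two inputs of a classical channel are \emph{confusable} if some output can arise from both. This relation defines the confusability graph $G$. Every graph arises in this way: let the output be a uniformly random edge containing the input, with a private output for each isolated vertex. Without assistance, the number of messages that can be sent in one use without error is the independence number $\alpha(G)$.

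With entanglement, a $q$-message zero-error code is equivalent \cite{CLMW10} to a family of positive semidefinite operators $\beta^m_x$ on a nonzero finite-dimensional space, for $m\in[q]$ and inputs $x$, such that
\begin{equation}\label{eq:code}
\sum_x\beta^m_x=\rho\ \text{ for all } m,\qquad
\beta^m_x\beta^{m'}_{x'}=0\ \text{ if } m\neq m' \text{ and } x,x' \text{ are equal or confusable}.
\end{equation}
Here $\rho$ is Bob's reduced state, and $\{\beta^m_x\}_x$ is the ensemble to which Alice steers it in order to send $m$. We restrict to the support of $\rho$, so that $\rho>0$, and we do not normalize it. The largest possible $q$ is $\alpha^*(G)$. Codes that use a maximally entangled state are those with $\rho\propto I$.

\subsection{Constraint systems}

A \emph{constraint system} $\cC$ consists of $r$ questions, a finite nonempty set $O_i$ of answers to each question $i$, and a set of \emph{forbidden} pairs $\{(i,o),(j,o')\}$ with $i\neq j$. A \emph{classical solution} chooses one answer to each question and contains no forbidden pair. A \emph{solution with state $\sigma>0$} is a family of operators $\gamma^i_o\geq0$ on a nonzero finite-dimensional space with
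\begin{equation}
\sum_{o\in O_i}\gamma^i_o=\sigma\ \text{ for all } i,\qquad \gamma^i_o\gamma^j_{o'}=0\ \text{ for all forbidden pairs}.
\end{equation}
The solution is \emph{sharp at $i$} if $\gamma^i_o=\sigma P^i_o$ for a projector-valued measure (PVM) $\{P^i_o\}_o$ that commutes with $\sigma$. It is \emph{sharp} if this holds for all $i$. A sharp solution exists if and only if there are finite-dimensional PVMs with $P^i_oP^j_{o'}=0$ for all forbidden pairs, which is the usual description of a perfect strategy for a synchronous game.

Following Ref.~\cite{MRV16}, let $G(\cC)$ be the graph on the pairs $(i,o)$ in which two vertices are adjacent if they have the same question or form a forbidden pair. The next lemma is essentially Lemma~5 and Theorem~6 of Ref.~\cite{Man26}. We include a short proof.

\begin{lemma}\label{lem:code}
If $\cC$ has $r$ questions, then $\alpha^*(G(\cC))\leq r$. There is an $r$-message code with reduced state $\rho$ if and only if $\cC$ has a solution with state $\rho$. Also, $\alpha(G(\cC))=r$ if and only if $\cC$ has a classical solution.
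\end{lemma}

\begin{proof}
The classical claim is immediate, and a solution is a code in which message $i$ uses only the inputs $(i,o)$. Conversely, take a $q$-message code and put $R^m_i=\sum_o\beta^m_{(i,o)}$ and $S_i=\sum_mR^m_i$. Since $R^m_iR^{m'}_i=0$ for $m\neq m'$,
\begin{equation}
0\leq\sum_i\Tr\Big(S_i-\frac qr\rho\Big)^2=q\Big(1-\frac qr\Big)\Tr\rho^2-\sum_m\sum_{i\neq j}\Tr(R^m_iR^m_j).
\end{equation}
Hence $q\leq r$. If $q=r$, then $S_i=\rho$, and $\beta^m_{(i,o)}\beta^m_{(j,o')}=0$ whenever $i\neq j$. Together with Eq.~\eqref{eq:code}, this shows that $\gamma^i_o=\sum_m\beta^m_{(i,o)}$ is a solution.
\end{proof}

We will also use the fact that two perfectly correlated ensembles are sharp. It holds on any Hilbert space.

\begin{lemma}\label{lem:sharp}
Let $\sigma$ be positive, bounded and invertible. Let $\{R_j\}$ and $\{R'_j\}$ be finite families of positive operators, each with sum $\sigma$, such that $R_jR'_k=0$ for $j\neq k$. Then $R_j=R'_j=\sigma E_j$ for a PVM $\{E_j\}$ that commutes with $\sigma$.
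\end{lemma}

\begin{proof}
We have $R_j\sigma=R_jR'_j=\sigma R'_j$ and, taking adjoints, $\sigma R_j=R'_j\sigma$. So $R_j-R'_j$ anticommutes with $\sigma$. It then commutes with $\sigma^2$, hence with $\sigma$, and must vanish. Thus $R_j$ commutes with $\sigma$. The positive operators $E_j=\sigma^{-1}R_j$ are mutually orthogonal and sum to $I$, so they are projectors.
\end{proof}

\section{KS basis sets with the least number of bases}\label{sec:four}

\subsection{No quantum advantage for three messages}

The following elementary trace argument is in the spirit of Rosenfeld's bound on nearly orthogonal vectors \cite{Rosenfeld91}. The case $q=2$ was noted in Ref.~\cite{CLMW10}.

\begin{proposition}\label{prop:three}
If $q\leq3$ and $\alpha^*(G)\geq q$, then $\alpha(G)\geq q$. In particular, a KS basis set has at least four bases.
\end{proposition}

\begin{proof}
Since $0<\Tr\rho^q=\sum_{x_1,\dots,x_q}\Tr(\beta^1_{x_1}\cdots\beta^q_{x_q})$, some term is nonzero. For $q\leq3$, any two factors of this term are cyclically adjacent, so their product is nonzero. By Eq.~\eqref{eq:code}, the inputs $x_1,\dots,x_q$ are distinct and pairwise non-confusable.
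\end{proof}

\subsection{Four bases from a three-dimensional checkerboard}\label{sec:construction}

Fix $n\geq2$. Let $\Lambda=(\mathbb{Z}_{2n})^3$ be the cubic lattice on a torus, with $D=8n^3$ points, and let $\{\ket z\}_{z\in\Lambda}$ be the standard basis of $\mathbb{R}^D$.

\paragraph{The cubes.} For $c\in\Lambda$, call the cube $c+\{0,1\}^3$ \emph{black} if $c_1+c_2+c_3$ is even. Its \emph{class} is $c \bmod 2\in\{000,011,101,110\}$. A cube is a product of three intervals $\{c_i,c_i+1\}$, and we call an interval even or odd according to the parity of $c_i$. Intervals of equal parity are equal or disjoint, and intervals of opposite parity share at most one point. Any two classes agree in exactly one coordinate. These observations give three facts.
\begin{enumerate}
\item[(F1)] The cubes of each class partition $\Lambda$. Two cubes of different classes are disjoint or intersect in a single lattice edge.
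\item[(F2)] The six pairwise intersections of the four black cubes containing a point $z$ are the six lattice edges at $z$. Each of these cubes meets the other three in its own three edges at $z$.
\item[(F3)] If four cubes, one from each class, intersect pairwise, then they have a common point.
\end{enumerate}
For (F3), consider any axis. Two of the four cubes have an even interval on it, necessarily the same one. The other two share an odd interval, and these two intervals meet.

\paragraph{The sign patterns.} Write the points of a black cube $Q$ as $c+x$ with $x\in\{0,1\}^3$. Let $\theta_Q=1$ if $Q$ has class $000$, and $\theta_Q=0$ otherwise. The eight \emph{patterns} on $Q$ are
\begin{equation}\label{eq:patterns}
f(c+x)=(-1)^{k_1(x_1+x_2)+k_2(x_1+x_3)+k_3\maj(x)+\theta_Qx_1},\qquad k\in\{0,1\}^3,
\end{equation}
where $\maj(x)=x_1x_2+x_1x_3+x_2x_3 \bmod 2$ is the majority function. The bits $x_1+x_2$ and $x_1+x_3$ determine $x$ up to complementation, and complementation flips $\maj(x)$. So $x\mapsto(x_1+x_2,x_1+x_3,\maj(x))$ is a bijection of $\{0,1\}^3$, and the eight patterns are the rows of a Hadamard matrix.

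For an edge $e=\{z,z'\}$ of $Q$, put $s_e(f)=f(z)f(z')$. Exactly four patterns have $s_e(f)=+1$, because the columns of a Hadamard matrix are orthogonal. If $e,e',e''$ are the three edges of $Q$ at \emph{any} of its corners, then
\begin{equation}\label{eq:parity}
s_e(f)\,s_{e'}(f)\,s_{e''}(f)=\varepsilon_Q\equiv(-1)^{\theta_Q}.
\end{equation}
To check this, add up modulo $2$ the changes in the exponent of Eq.~\eqref{eq:patterns} under the three single-bit flips. The terms $x_1+x_2$ and $x_1+x_3$ each change twice, and $x_1$ changes once. The changes in $\maj(x)$ are $x_2+x_3$, $x_1+x_3$ and $x_1+x_2$, which sum to zero.

\paragraph{The bases.} Define $\ket{Q,f}=8^{-1/2}\sum_{z\in Q}f(z)\ket z$. By (F1), the vectors belonging to each class form an orthonormal basis of $\mathbb{R}^D$. We call these bases $\cB_1,\dots,\cB_4$. Vectors on disjoint cubes are orthogonal. If $Q\cap Q'=e=\{z,z'\}$, then
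\begin{equation}\label{eq:overlap}
\langle Q,f|Q',f'\rangle=\tfrac18f(z)f'(z)\big(1+s_e(f)s_e(f')\big)\in\{0,\pm\tfrac14\}.
\end{equation}
In particular, the four bases are disjoint, as Ref.~\cite{YK22} requires. We call two distinct vectors \emph{linked} if they are not orthogonal.

\begin{theorem}\label{thm:four}
For every $n\geq2$, the bases $\cB_1,\dots,\cB_4$ form a KS basis set in $\mathbb{R}^{8n^3}$.
\end{theorem}

\begin{proof}
Suppose that $\ket{Q_m,f_m}\in\cB_m$, $m=1,\dots,4$, are pairwise linked. The cubes intersect pairwise, so by (F3) they share a point $z$. Multiply Eq.~\eqref{eq:parity} at $z$ over the four cubes. By (F2), each edge at $z$ occurs twice on the left, and by Eq.~\eqref{eq:overlap} it has the same sign both times. The left side is therefore $+1$. The right side is $-1$.
\end{proof}

The count at $z$ is the Greenberger-Horne-Zeilinger (GHZ) parity argument in Mermin's form \cite{Mermin90}, with $\ket z$ in the role of the GHZ state. The pentagram uses a fifth basis to select such a state. Here the four chosen vectors select it themselves through (F3), and the majority term makes the parity condition hold at every corner at once. The closest precedent we know is the state-dependent GHZ paradox with three contexts of Ref.~\cite{Liu25}. Theorem~\ref{thm:four} says that each vector of one basis gives such a paradox with the other three.

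For $n=2$, each of the $256$ vectors is linked to $16$ vectors in each other basis, so the orthogonality graph is $207$-regular. It has $\alpha=3$ and $\alpha^*=4$. Consider the channel that outputs a random edge containing the input. Any four inputs together meet at most $4\cdot207-1$ edges. So the success probability for two uniform bits is at most $827/828$ classically, and hence in any preparation noncontextual model \cite{YK22}. With six EPR pairs it equals $1$.

\subsection{The orthogonality relations are rigid}

For $n\geq3$, the orthogonality relations alone determine the vectors, apart from those that wrap around the torus. We need no assumption that the measurements are projective or that the state is maximally entangled. Call $\ket{Q,f}$ \emph{interior} if $Q=c+\{0,1\}^3$ with $c\in\{0,\dots,2n-2\}^3$.

\begin{theorem}\label{thm:rigid}
Let $n\geq3$, and let $\rho$ be a positive, bounded and invertible operator on a Hilbert space $\cH\neq0$. Suppose that operators $\beta_a\geq0$, $a\in\bigcup_m\cB_m$, satisfy
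\begin{enumerate}
\item $\sum_{a\in\cB_m}\beta_a=\rho$ for $m=1,\dots,4$, and
\item $\beta_a\beta_b=0$ whenever $a$ and $b$ are orthogonal vectors from different bases.
\end{enumerate}
Then there is a unitary identification $\cH\cong\mathbb{C}^D\otimes\cK$ under which $\rho=I_D\otimes\sigma$ and $\beta_a=\proj a\otimes\sigma$ for every interior vector $a$.
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:rigid}.
\end{proof}

\section{Writing a constraint system into four messages}\label{sec:host}

\subsection{The general construction}

Theorem~\ref{thm:rigid} leaves a free tensor factor $\cK$. We use it by asking Alice, when she obtains certain vectors $a$, to answer in addition a question from another constraint system $\cC$.

Fix $n\geq3$. A \emph{layout} $W$ of $\cC$ assigns to the questions $i$ pairwise disjoint nonempty sets $W_i$ of interior vectors. We require that each $W_i$ is connected by links, and that there is a link between $W_i$ and $W_j$ whenever some pair of answers to $i$ and $j$ is forbidden.

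Given a layout, we define a constraint system $\cC[W]$ with four questions. The answers to question $m$ are the pairs $(a,o)$ with $a\in\cB_m$. Here $o\in O_i$ if $a\in W_i$, and $o$ is a fixed dummy symbol if $a$ lies in no $W_i$. Answers $(a,o)$ and $(b,o')$ to different questions are forbidden in each of the following cases:
\begin{enumerate}
\item[(C1)] $a$ and $b$ are orthogonal;
\item[(C2)] $a$ and $b$ lie in the same $W_i$, and $o\neq o'$;
\item[(C3)] $a\in W_i$, $b\in W_j$, and $\{(i,o),(j,o')\}$ is forbidden in $\cC$.
\end{enumerate}

\begin{theorem}\label{thm:host}
Let $W$ be a layout of a constraint system $\cC$, and let $G=G(\cC[W])$. Then $\alpha(G)\leq3$, and for any finite-dimensional $\rho>0$ the following are equivalent:
\begin{enumerate}
\item $G$ has a four-message zero-error code with reduced state $\rho$.
\item $\rho$ is unitarily equivalent to $I_D\otimes\sigma$, where $\cC$ has a solution with state $\sigma$ that is sharp at every $i$ with $|W_i|\geq2$.
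\end{enumerate}
\end{theorem}

\begin{proof}
By (C1) and Theorem~\ref{thm:four}, $\cC[W]$ has no classical solution, so $\alpha(G)\leq3$. By Lemma~\ref{lem:code}, statement 1 says that $\cC[W]$ has a solution $\{\beta_{a,o}\}$ with state $\rho$.

Assume statement 2. Put $\beta_{a,o}=\proj a\otimes\gamma^i_o$ for $a\in W_i$, and $\beta_{a,o}=\proj a\otimes\sigma$ for all other $a$. For each question these operators sum to $I_D\otimes\sigma$. The products in case (C1) vanish on the first tensor factor. Those in case (C2) vanish by sharpness, and those in case (C3) because $\gamma$ solves $\cC$.

Assume statement 1. By (C1), the operators $\beta_a=\sum_o\beta_{a,o}$ satisfy the hypotheses of Theorem~\ref{thm:rigid}. So $\rho=I_D\otimes\sigma$, and for $a\in W_i$ we have $0\leq\beta_{a,o}\leq\proj a\otimes\sigma$. This forces $\beta_{a,o}=\proj a\otimes\gamma_{a,o}$, with $\gamma_{a,o}\geq0$ and $\sum_o\gamma_{a,o}=\sigma$. If $a$ and $b$ are linked, then $\beta_{a,o}\beta_{b,o'}=0$ implies $\gamma_{a,o}\gamma_{b,o'}=0$.

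For linked $a,b\in W_i$, case (C2) and Lemma~\ref{lem:sharp} now show that the ensembles $\{\gamma_{a,o}\}_o$ and $\{\gamma_{b,o}\}_o$ are equal and sharp. Since $W_i$ is connected, all its vectors carry the same ensemble, which we call $\{\gamma^i_o\}_o$. Applying (C3) to a link between $W_i$ and $W_j$ gives $\gamma^i_o\gamma^j_{o'}=0$ for each forbidden pair.
\end{proof}

\subsection{Every constraint system has a layout}\label{sec:layout}

Let the questions be $0,\dots,r-1$, where $r\geq2$, and take $n=r+1$. We use only cubes of class other than $000$, each with its constant pattern $f=1$. Two such vectors have inner product $1/4$ whenever their cubes meet. Specifying a cube by its corner $c$, and letting $0\leq t<2r$, define
\begin{align}
\mathrm{Row}_i&=\{(t,2i+1,1):t\text{ even}\}\cup\{(t,2i+1,0):t\text{ odd}\},\\
\mathrm{Col}_j&=\{(2j+1,t,1):t\text{ even}\}\cup\{(2j+1,t,2):t\text{ odd}\}.
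\end{align}
These are $2r$ disjoint sets of black cubes, none of class $000$ and none wrapping around the torus. Within each set, cubes with consecutive values of $t$ meet. Moreover, the cube $(2j,2i+1,1)\in\mathrm{Row}_i$ meets the cube $(2j+1,2i,1)\in\mathrm{Col}_j$ for all $i,j$. Hence $W_i=\mathrm{Row}_i\cup\mathrm{Col}_i$ is a layout of every constraint system with $r$ questions. We call it the \emph{standard layout}, and write $\cC'$ for the resulting four-question system.

The three cubes of nonzero class that contain $(0,0,4)$ have $c_3\in\{3,4\}$, so the layout does not use them. Their constant vectors are pairwise linked. Thus $\alpha(G(\cC'))=3$, and Theorem~\ref{thm:host} and Lemma~\ref{lem:code} give
\begin{equation}\label{eq:reduction}
\alpha^*(G(\cC'))=\begin{cases}4&\text{if $\cC$ has a sharp solution,}\\3&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Sending two bits is undecidable}

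\begin{corollary}\label{cor:undec}
No algorithm decides, given a classical channel with $\alpha=3$, whether four messages can be sent through one use of it without error using finite-dimensional entanglement. When they can, the dimension needed is not bounded by any computable function of the number of inputs.
\end{corollary}

\begin{proof}
Slofstra \cite{Slofstra19} proved that it is undecidable whether the game of a linear system over $\mathbb{Z}_2$ has a perfect finite-dimensional strategy. By Ref.~\cite{CM14}, such a strategy exists if and only if the system has a finite-dimensional operator solution. This means $\pm1$-valued observables for the variables, such that those in each equation commute and have the prescribed product.

Let the questions of $\cC$ be the equations, let the answers be their satisfying assignments, and forbid pairs that disagree on a variable. The joint spectral projectors of an operator solution give a sharp solution of $\cC$. Conversely, take the PVMs of a sharp solution. By Lemma~\ref{lem:sharp}, all equations containing a given variable define the same observable for it, so we obtain an operator solution. Eq.~\eqref{eq:reduction} now gives the first claim.

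In any fixed dimension, the solvability of Eq.~\eqref{eq:code} is a first-order statement about real numbers, and hence decidable. A computable bound on the dimension would therefore contradict the first claim.
\end{proof}

\subsection{Maximally entangled states can fail to send two bits}

Theorem~\ref{thm:host} does not force sharpness at questions placed on a single vector. This lets us bring the ten-message separation of Ref.~\cite{Man26} down to the least number allowed by Proposition~\ref{prop:three}.

\begin{corollary}\label{cor:me}
There is a classical channel with $\alpha^*=4$ through which no maximally entangled state, of any finite dimension, can send more than three messages without error in one use.
\end{corollary}

\begin{proof}
Regard the Flagged Magic-Square game of Ref.~\cite{Man26} as a constraint system $\cC$ whose forbidden pairs are the losing pairs. Its ten questions are $\mathsf R_1,\mathsf R_2,\mathsf R_3,\mathsf C_1,\mathsf C_2,\mathsf C_3,\mathsf T_0,\mathsf T_1,\mathsf U_0,\mathsf U_1$. We use three facts from that paper.
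\begin{enumerate}
\item Forbidden pairs occur only for the question pairs $(\mathsf R_i,\mathsf C_j)$, $(\mathsf T_x,\mathsf C_1)$, $(\mathsf R_1,\mathsf U_y)$ and $(\mathsf T_x,\mathsf U_y)$ (Section~3.1 there).
\item There is a solution with state $\sigma=1\oplus\sqrt2I_4$, of the form $\sigma^{1/2}E^i_o\sigma^{1/2}$ with PVMs $E^i$. The PVMs for $\mathsf R_i$ and $\mathsf C_j$ respect the direct sum, so the solution is sharp at these six questions (Proposition~1 and the proof of Theorem~6 there).
\item No maximally entangled strategy is perfect, so there is no solution with $\sigma\propto I$ (Corollary~4 there).
\end{enumerate}
Give the six questions $\mathsf R_i,\mathsf C_j$ the standard layout. Choose a cube $Q$ used for $\mathsf R_1$ and a cube $Q'$ used for $\mathsf C_1$ that meet in an edge $e$. Each of them carries three non-constant patterns with $s_e=+1$. Place $\mathsf T_0,\mathsf T_1$ on two such vectors on $Q$, and $\mathsf U_0,\mathsf U_1$ on two such vectors on $Q'$.

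By Eq.~\eqref{eq:overlap}, every vector on $Q$ with $s_e=+1$ is linked to every vector on $Q'$ with $s_e=+1$, including the constant ones. By fact 1 we therefore have a layout. Theorem~\ref{thm:host} and fact 2 give a four-message code. A four-message code with $\rho\propto I$ would have $\sigma\propto I$, which fact 3 excludes.
\end{proof}

\section{Noise-robustness: nonlocal games with four questions}\label{sec:games}

A constraint system $\cC$ defines a synchronous game. The two players receive independent uniformly random questions. They lose if they answer the same question differently, or if their answers form a forbidden pair. Let $\omega^*(\cC)$ be the supremum of the winning probability over finite-dimensional quantum strategies. The \emph{$t$-independent set game} of a graph $G$ is the case with $t$ questions in which the answers are the vertices of $G$, and equal or adjacent vertices are forbidden.

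\begin{theorem}\label{thm:gap}
For all $r\geq2$ and $\delta>0$ there is an $\epsilon>0$ such that every constraint system $\cC$ with $r$ questions, whatever its answer sets, satisfies
\begin{equation}
\omega^*(\cC)=1\ \Rightarrow\ \omega^*(\cC')=1,\qquad\qquad
\omega^*(\cC)\leq1-\delta\ \Rightarrow\ \omega^*(\cC')\leq1-\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:gap}.
\end{proof}

Both that proof and the next use Vidick's rounding theorem \cite{Vidick22}, in the following form. For each $r$ there is a function $\eta_r(\epsilon)$, independent of the answer sets and tending to $0$ with $\epsilon$, such that if $\cC$ has $r$ questions and $\omega^*(\cC)>1-\epsilon$, then some finite-dimensional PVMs satisfy
\begin{equation}\label{eq:rounding}
\sum_{\text{forbidden pairs}}\tau(P^i_oP^j_{o'})\leq\eta_r(\epsilon).
\end{equation}
Here $\tau$ is the normalized trace. We write $\|X\|_2^2=\tau(X^\dagger X)$.

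\begin{corollary}\label{cor:gap}
There is a constant $\epsilon_0>0$ such that the halting problem reduces to distinguishing graphs whose $4$-independent set game has quantum value $1$ from graphs for which this value is at most $1-\epsilon_0$. For $t\leq3$, the $t$-independent set game of $G$ has quantum value $1$ if and only if $\alpha(G)\geq t$.
\end{corollary}

\begin{proof}
Corollary~B of Ref.~\cite{MSS25} gives constants $r$ and $\delta>0$ such that the halting problem reduces to distinguishing value $1$ from value below $1-\delta$ for $r$-independent set games. Theorem~\ref{thm:gap} turns these into four-question synchronous games with a constant gap. Duplicating answers gives all four questions a common answer set without changing the value. Theorem~A of Ref.~\cite{MSS25} converts a synchronous game with $t$ uniformly distributed questions into a $t$-independent set game, taking value $1$ to value $1$ and value below $1-\epsilon$ to value below $1-\Omega(\epsilon^8/t^{25})$. We apply it with $t=4$.

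Now let $t\leq3$ and $\alpha(G)<t$. For any PVMs, $1=\sum\tau(P^1_{x_1}\cdots P^t_{x_t})$, and each term contains a forbidden pair in cyclically adjacent positions. Such a term is at most $\|P^i_{x_i}P^j_{x_j}\|_2=\tau(P^i_{x_i}P^j_{x_j})^{1/2}$ in absolute value. The number of terms is fixed, so Eq.~\eqref{eq:rounding} rules out value $1$. If instead $\alpha(G)\geq t$, the game is won classically.
\end{proof}

\section{Discussion and outlook}\label{sec:disc}

As the number of messages grows, entanglement-assisted zero-error communication passes in a single step from being classical to being undecidable. The step is taken by a KS basis set with four bases whose orthogonality relations are rigid. We close with some questions that our methods leave open.

\begin{enumerate}
\item What is the least dimension that admits a KS basis set with four bases? We have no reason to think that $64$ is optimal.

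\item The constant in Corollary~\ref{cor:gap} comes from a compactness argument. A quantitative version of Theorem~\ref{thm:rigid} would make the loss in our reduction explicit.

\item Our constant gap concerns nonlocal games. For the channel that outputs a random edge, a violated constraint lowers the success probability by an amount that shrinks as the degrees grow. Is the entanglement-assisted one-shot success probability of Ref.~\cite{YK22}, for two bits, also uncomputable to within a constant?

\item Theorem~\ref{thm:host} forces sharpness at every question that occupies more than one vector. Can every zero-error code, sharp or not, be reduced to four messages with its reduced state preserved up to a maximally mixed factor?
\end{enumerate}

\appendix

\section{Proof of Theorem \ref{thm:rigid}}\label{app:rigid}

We first recover the lattice points as subspaces of $\cH$, then the lattice edges as unitaries between these subspaces, and finally the vectors.

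\paragraph{Step 1: lattice points.} Fix an axis $i$ and a parity. Exactly two classes have intervals of this parity on axis $i$. In each of the two, group the operators $\beta_{Q,f}$ according to the interval $J$ of $Q$ on this axis. Cubes with different intervals are disjoint, so Lemma~\ref{lem:sharp} applies. In both classes the sum over the group labelled $J$ is $\rho E^i_J$, where $\{E^i_J\}_J$ is a PVM commuting with $\rho$. Each $\beta_{Q,f}$ in that group is supported on the range of $E^i_J$. We obtain six PVMs, and we claim that they commute.

Two of them that belong to different axes occur together in one class. Every $\beta_{Q,f}$ in that class commutes with the projectors $E^i_J$ of the first PVM. Hence so does each $\rho E^{i'}_{J'}$, being a sum of such operators, and so does $E^{i'}_{J'}$.

Now consider the even and odd PVMs on one axis. If $J$ is even, $J'$ is odd and $J\cap J'=\varnothing$, then $E^i_JE^i_{J'}=0$, because the cubes involved are disjoint and of different classes. For distinct even intervals $J_1,J_2$ we have
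\begin{equation}
\sum_{J'\text{ odd}}E^i_{J_1}E^i_{J'}E^i_{J_2}=0 .
\end{equation}
Since $n\geq3$, at most one odd interval meets both $J_1$ and $J_2$. So at most one term could be nonzero, and hence all terms vanish. Thus each $E^i_{J'}$ is block diagonal with respect to the even PVM, which proves the claim.

For $z\in\Lambda$, let $\Pi_z$ be the product of the six projectors $E^i_J$ with $z_i\in J$. All other products of one projector from each PVM vanish, so $\{\Pi_z\}$ is a PVM commuting with $\rho$. For $A\subseteq\Lambda$, let $\Pi_A=\sum_{z\in A}\Pi_z$, with range $\cH_A$. For a black cube $Q$, the projector $\Pi_Q$ is the product of the projectors of its three intervals. Therefore $\beta_{Q,f}$ is supported on $\cH_Q$, and $\sum_f\beta_{Q,f}=\rho\Pi_Q$.

\paragraph{Step 2: an involution on each edge.} By (F2), every lattice edge is the intersection $e=Q\cap Q'$ of two black cubes. Let $R_\pm$ be the sum of $\beta_{Q,f}$ over the patterns with $s_e(f)=\pm1$, and define $R'_\pm$ in the same way from $Q'$. Eq.~\eqref{eq:overlap} gives $R_+R'_-=R_-R'_+=0$. Using $\Pi_Q\Pi_{Q'}=\Pi_e$, we find
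\begin{equation}
R_\pm\,\rho\Pi_e=R_\pm(R'_++R'_-)=R_\pm R'_\pm=(R_++R_-)R'_\pm=\rho\Pi_e\,R'_\pm .
\end{equation}
So $R_\pm$ maps $\cH_e$ into itself, and by symmetry so does $R'_\pm$. Lemma~\ref{lem:sharp}, applied on $\cH_e$, gives a Hermitian unitary $X_e$ on $\cH_e$ that commutes with $\rho$ and satisfies
\begin{equation}\label{eq:Xe}
(R_+-R_-)\psi=(R'_+-R'_-)\psi=\rho X_e\psi\qquad\text{for }\psi\in\cH_e .
\end{equation}

Fix a black cube $Q$. The operators $M_f=\rho^{-1/2}\beta_{Q,f}\rho^{-1/2}$ form a POVM on $\cH_Q$. Let $\{P_f\}$ be a Naimark dilation of it, acting on a space that contains $\cH_Q$, and put $S_e=\sum_fs_e(f)P_f$ for each edge $e$ of $Q$. For $\psi\in\cH_e$, Eq.~\eqref{eq:Xe} says that the projection of $S_e\psi$ onto $\cH_Q$ is $X_e\psi$. Both vectors have norm $\|\psi\|$, so
\begin{equation}\label{eq:SX}
S_e\psi=X_e\psi\qquad\text{for }\psi\in\cH_e .
\end{equation}

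\paragraph{Step 3: the involution exchanges the endpoints.} Fix $z\in\Lambda$. For each edge $e$ at $z$, let $T_e=\Pi_zX_e\Pi_z$, a Hermitian operator on $\cH_z$. Let $e,e',e''$ be the edges at $z$ of a black cube $Q\ni z$, in any order. Eq.~\eqref{eq:parity} gives $S_eS_{e'}=\varepsilon_QS_{e''}$. For $\phi,\psi\in\cH_z$, Eq.~\eqref{eq:SX} then gives
\begin{equation}
\varepsilon_Q\langle\phi,T_{e''}\psi\rangle=\langle S_e\phi,S_{e'}\psi\rangle=\langle X_e\phi,X_{e'}\psi\rangle=\langle T_e\phi,T_{e'}\psi\rangle .
\end{equation}
The last equality holds because $X_e\phi\in\cH_e$, $X_{e'}\psi\in\cH_{e'}$ and $e\cap e'=\{z\}$. By (F2), we may label the edges at $z$ by unordered pairs of classes. We have shown that
\begin{equation}\label{eq:T}
T_{ij}T_{ik}=\varepsilon_iT_{il}\quad\text{whenever }\{i,j,k,l\}=\{1,2,3,4\},\qquad \varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4=-1 .
\end{equation}
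Exchanging $j$ and $k$ shows that two of these operators commute if they share an index. Since $T_{kl}=\varepsilon_kT_{ki}T_{kj}$, it follows that $T_{kl}$ commutes with $T_{ij}$ as well.

Let $(t_{ij})$ be a point of the joint spectrum of the six operators. These real numbers also satisfy Eq.~\eqref{eq:T}. If none of them were zero, $t_{ij}t_{ik}t_{il}=\varepsilon_it_{il}^2$ would have sign $\varepsilon_i$. The product over $i$, which is $\prod_{i<j}t_{ij}^2$, would then be negative. So one of the numbers vanishes. By Eq.~\eqref{eq:T}, so does every one that shares an index with it, and then all six vanish.

Hence $T_e=0$ for every $z$ and every edge $e$ at $z$. For $e=\{z,z'\}$, the involution $X_e$ therefore restricts to mutually inverse unitaries $U_{z'z}:\cH_z\to\cH_{z'}$ and $U_{zz'}:\cH_{z'}\to\cH_z$. They intertwine the restrictions of $\rho$.

\paragraph{Step 4: the vectors.} Let $z=z_0,z_1,\dots,z_k=z'$ be a walk along edges of a black cube $Q$, and let $\psi\in\cH_z$. Apply Eq.~\eqref{eq:SX} at each step. The product of the signs $s_e(f)$ along the walk telescopes, so
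\begin{equation}\label{eq:transport}
U_{z_kz_{k-1}}\cdots U_{z_1z_0}\psi=\sum_ff(z')f(z)P_f\psi .
\end{equation}
The right side depends only on the endpoints, and we denote it by $U^Q_{z'z}\psi$. Since the patterns are orthogonal, Eq.~\eqref{eq:transport} can be inverted:
\begin{equation}\label{eq:Pf}
P_f\psi=\frac18\sum_{z'\in Q}f(z')f(z)\,U^Q_{z'z}\psi .
\end{equation}
This vector lies in $\cH_Q$, so it equals $M_f\psi$.

Every unit square of the lattice is a face of a black cube. By Eq.~\eqref{eq:transport}, the product of the unitaries around any unit square is the identity. Consider the ordinary grid $\{0,\dots,2n-1\}^3$, without the edges that wrap around the torus. Any two walks in this grid with the same endpoints are related by backtracking and by moves across unit squares. So transport from the origin along the grid identifies each $\cH_z$ with $\cK=\cH_{(0,0,0)}$, independently of the walk.

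Under the resulting identification $\cH\cong\mathbb{C}^D\otimes\cK$, we have $U^Q_{z'z}=\ket{z'}\!\bra z\otimes I$ whenever $Q$ does not wrap around. The unitaries intertwine the restrictions of $\rho$, so $\rho=I_D\otimes\sigma$. For interior vectors, Eq.~\eqref{eq:Pf} reads $M_f=\proj{Q,f}\otimes I$. Hence $\beta_{Q,f}=\proj{Q,f}\otimes\sigma$. \qed

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Given POVMs $\{M^i_o\}$ on a finite-dimensional space, the players can obtain the probabilities $\tau(M^i_oM^j_{o'})$ by sharing a maximally entangled state, with Bob using the transposes. We describe strategies in this way. The standard layout and the four bases depend only on $r$, and they stay fixed throughout.

\paragraph{The first implication.} Take PVMs for $\cC$ as in Eq.~\eqref{eq:rounding}, with $\epsilon$ arbitrarily small. For $\cC'$, use $\proj a\otimes P^i_o$ when $a\in W_i$, and $\proj a\otimes I$ for all other $a$. These are PVMs, so equal questions receive equal answers. Cases (C1) and (C2) never occur. The probability of case (C3) is at most a constant times $\eta_r(\epsilon)$. Hence $\omega^*(\cC')=1$.

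\paragraph{The second implication.} Suppose it fails. Then there is a sequence of systems $\cC_k$ with $r$ questions such that $\omega^*(\cC_k)\leq1-\delta$ and $\omega^*(\cC_k')\to1$. By Eq.~\eqref{eq:rounding}, there are PVMs $\{P_{a,o}\}$ for the four questions of $\cC_k'$ with
\begin{equation}\label{eq:loss}
\sum_{\text{forbidden pairs}}\tau(P_{a,o}P_{b,o'})\to0 .
\end{equation}
We suppress the index $k$, and take all limits along a fixed free ultrafilter.

\emph{Rigidity in the limit.} Put $P_a=\sum_oP_{a,o}$. Let $\mathcal M$ be the tracial ultraproduct of the matrix algebras, i.e., the bounded sequences of matrices modulo those whose $2$-norm tends to zero. It is a von Neumann algebra with a faithful trace. By Eq.~\eqref{eq:loss} and (C1), the elements $p_a\in\mathcal M$ represented by the $P_a$ satisfy the hypotheses of Theorem~\ref{thm:rigid} with $\rho=I$. Thus $p_a=\proj a\otimes I$ for all $a$ in $W_*=\bigcup_iW_i$.

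The set $W_*$ is connected by links. Multiplying the projectors along a path of links shows that $\ket a\!\bra b\otimes I\in\mathcal M$ for all $a,b\in W_*$. Fix $a_0\in W_*$. For each $a\in W_*$, the reflection that exchanges the real unit vectors $a$ and $a_0$, tensored with $I$, is then a unitary $u_a\in\mathcal M$ (with $u_{a_0}=I$). Linked vectors $a,b\in W_*$ have inner product $1/4$, so
\begin{equation}
u_a^\dagger p_{a_0}u_b=\ket a\!\bra b\otimes I=4p_ap_b .
\end{equation}
By polar decomposition, each $u_a$ is represented by a sequence of unitary matrices $V_a$. Writing $P_0=P_{a_0}$, we obtain
\begin{equation}\label{eq:approx}
\|V_a^\dagger P_0V_b-4P_aP_b\|_2\to0\qquad\text{for linked }a,b\in W_* .
\end{equation}
Also $\lim\tau(P_0)>0$, because $p_{a_0}\neq0$.

\emph{Measurements on a common space.} For $a\in W_*$, complete $\{P_{a,o}\}_o$ to a PVM $\{\tilde P_{a,o}\}_o$ by adding $I-P_a$ to one of its elements. Then
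\begin{equation}
M^a_o=P_0V_a\tilde P_{a,o}V_a^\dagger P_0
\end{equation}
defines a POVM on the range of $P_0$. Let $\tau_0=\tau/\tau(P_0)$ be the normalized trace on this range.

Let $a,b\in W_*$ be linked, and let $F$ be the set of pairs $(o,o')$ for which $(a,o)$ and $(b,o')$ are forbidden in $\cC_k'$. The map $\mathcal P(Y)=\sum_{(o,o')\in F}\tilde P_{a,o}Y\tilde P_{b,o'}$ is an orthogonal projection for the trace inner product. In particular it contracts the $2$-norm, however many answers there are. We have
\begin{equation}
\sum_F\tau(M^a_oM^b_{o'})=\|\mathcal P(V_a^\dagger P_0V_b)\|_2^2,\qquad
\sum_F\tau(P_{a,o}P_{b,o'})=\|\mathcal P(P_aP_b)\|_2^2 .
\end{equation}
Eqs.~\eqref{eq:loss} and \eqref{eq:approx} therefore give
\begin{equation}\label{eq:link}
\sum_{(o,o')\in F}\tau_0(M^a_oM^b_{o'})\to0 .
\end{equation}

\emph{One measurement for each question.} For $a,b\in W_i$, let $\Delta(a,b)=\sum_o\tau_0|M^a_o-M^b_o|$. Put $A_o=(M^a_o)^{1/2}$ and $B_o=(M^b_o)^{1/2}$. Then $A_o^2-B_o^2=A_o(A_o-B_o)+(A_o-B_o)B_o$. Moreover $\tau_0(A_oB_o)\geq\tau_0(A_o^2B_o^2)$, since $A_o\geq A_o^2$ and $B_o\geq B_o^2$. The Cauchy-Schwarz inequality gives
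\begin{equation}
\Delta(a,b)\leq2\Big(\sum_o\tau_0\big((A_o-B_o)^2\big)\Big)^{1/2}\leq2\Big(2\sum_{o\neq o'}\tau_0(M^a_oM^b_{o'})\Big)^{1/2}.
\end{equation}
If $a$ and $b$ are linked, the right side tends to zero by (C2) and Eq.~\eqref{eq:link}. The set $W_i$ is connected and has fixed size, so the triangle inequality gives $\Delta(a,b)\to0$ for all $a,b\in W_i$.

Choose one $a_i\in W_i$ for each $i$, and play the game of $\cC_k$ with the POVMs $M^{a_i}$. For any questions $i,j$, equal or not, there are linked vectors $a\in W_i$ and $b\in W_j$. By (C2) and (C3), the corresponding set $F$ is exactly the set of losing answer pairs for $(i,j)$. The probability of losing on these questions is at most
\begin{equation}
\Delta(a_i,a)+\Delta(a_j,b)+\sum_{(o,o')\in F}\tau_0(M^a_oM^b_{o'}),
\end{equation}
which tends to zero. This contradicts $\omega^*(\cC_k)\leq1-\delta$. \qed

\end{document}
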